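# The Sample Complexity of Learning Prescriptive Trees from Observational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observational datapoints are needed to learn a near-optimal prescriptive tree when the covariates take $M$ values and the logging policy is unknown. Jo et al. (2021) proved that their mixed-integer optimization (MIO) formulations are asymptotically exact, for a fixed distribution and given consistent estimates of the propensity scores or of the outcomes. We remove the need for such estimates and determine the minimax sample complexity. For two treatments, our upper and lower bounds match up to universal constants in every parameter. For more treatments, they match at each fixed level of overlap. The answer depends on the price of interpretability $\alpha$, the gap in value between the best unrestricted policy and the best tree. With the other parameters fixed, it is of order
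$$M^{2/3}+\frac{\alpha M}{\log(e+\alpha M^{1/3})}.$$
Thus, when trees lose little, a good tree can be learned from polynomially fewer datapoints than are needed to estimate its value. For two treatments, the bound is attained by changing only the objective coefficients of the existing MIO formulation.

## 1. Introduction

A prescriptive tree assigns treatments through a short sequence of tests on an individual's features. Such policies are easy to audit, which makes them attractive in medicine and social services. The data available in these domains are usually observational, so the learner must adjust for every covariate that influenced past treatment decisions, including those on which the tree never branches.

This adjustment is the main statistical difficulty. Twenty binary features already produce over a million covariate profiles, most of which may be absent from the data. Without further structure, neither the logging policy nor the expected outcomes can then be estimated accurately. The standard guarantees for prescriptive trees assume that at least one of them can. In this paper, we determine when a good tree can still be learned.

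### 1.1. Problem Statement

We adopt the setting of Jo et al. (2021). An individual has covariates $X$ in a finite set $\mathcal X\subset\mathbb Z^F$ with $|\mathcal X|\le M$. We call the elements of $\mathcal X$ *cells*. The individual receives a treatment $K$ from a finite set $\mathcal K=\{0,1,\dots\}$ and has potential outcomes $Y(k)\in[0,1]$. We observe $I$ i.i.d. copies of $(X,K,Y)$, where $Y=Y(K)$. Write
$$\mu(k,x):=\mathbb P(K=k\mid X=x),\qquad \nu_k(x):=\mathbb E[Y(k)\mid X=x].$$

Let $\Pi_d$ be the set of maps $\mathcal X\to\mathcal K$ computed by binary trees of depth at most $d\ge1$ whose tests compare one feature with a threshold. Define
$$Q(\pi):=\mathbb E[Y(\pi(X))],\qquad v^\star:=\max_{\pi\in\Pi_d}Q(\pi),\qquad R(\pi):=v^\star-Q(\pi).$$
We call $R(\pi)$ the *regret* of $\pi$. Let $\mathcal P(\mathcal X,\eta,\alpha)$ contain the distributions that satisfy:

1. *Conditional exchangeability:* $Y(k)$ is independent of $K$ given $X$, for every $k$.
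2. *Overlap:* $\mu(k,x)\ge\eta>0$ for every $k$ and every cell of positive probability.
3. *Price of interpretability at most $\alpha$:* $\mathbb E[\max_k\nu_k(X)]-v^\star\le\alpha$.

Jo et al. use the last term for a similar gap in their experiments. Taking $\alpha=1$ imposes no restriction. Taking $\alpha=0$ says that some tree is optimal among all policies, while leaving the propensities, baseline outcomes and effect sizes arbitrary.

The *sample complexity* $I^\star$ is the least $I$ with the following property. For every $\mathcal X\subset\mathbb Z^F$ with $|\mathcal X|\le M$, some possibly randomized rule maps $I$ datapoints to a tree $\hat\pi\in\Pi_d$ such that
$$\mathbb P\big(R(\hat\pi)\le\varepsilon\big)\ge1-\delta\qquad\text{for all }\mathbb P\in\mathcal P(\mathcal X,\eta,\alpha).$$

### 1.2. Related Works

**1.2.1. Policy Learning.** Kitagawa and Tetenov (2018) obtain the minimax regret rate $I^{-1/2}$ with known propensities. Athey and Wager (2021) obtain it with estimated propensities, and Zhou et al. (2023) do so for several treatments, with trees as a main example. These doubly robust guarantees require fast estimation of $\mu$ and $\nu$. Kallus (2021) observes that reweighting the population preserves the optimal policies when $\alpha=0$, and chooses weights to reduce asymptotic variance. Li et al. (2021) note that such reweighting can perform poorly on the original population. We build on Kallus's observation, but choose weights that control regret on the original population without estimating $\mu$ or $\nu$.

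**1.2.2. Causal Inference with Many Discrete Covariates.** The closest results concern the average treatment effect. At fixed overlap, Zeng et al. (2024) show that the standard estimators have error of order $I^{-1/2}+M/I$, and prove a lower bound of order $I^{-1/2}+M/(I\log I)$. They also obtain faster rates under effect homogeneity, which we do not assume. Tan and Syrgkanis (2026) report a polynomial estimator that attains the lower bound. The threshold $M\asymp I\log I$ is therefore known for effect estimation. We treat the selection of a policy, for which the threshold can be polynomially larger.

**1.2.3. Estimation and Testing on Large Alphabets.** Polynomial bias correction and its dual, moment matching, were developed by Cai and Low (2011), Jiao et al. (2015), and Wu and Yang (2016), among others. Our oscillating coefficients are in the spirit of those of Orlitsky et al. (2016) and Wu and Yang (2019). Our lower bound hides informative rare cells among uninformative frequent ones. This device comes from distribution testing, where it also produces the exponent $2/3$ (Valiant 2011, Chan et al. 2014); see Canonne et al. (2018) for conditional independence. Comparing treatments within sparse strata goes back at least to Mantel and Haenszel (1959).

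### 1.3. Contributions

*(a)* We determine $I^\star$ as a joint function of $M,d,F,\eta,\alpha,\varepsilon$ and $\delta$ (Theorem 1). The constants are universal for two treatments. To our knowledge, this is the first such characterization, and the first to show that a small price of interpretability reduces the cost of discrete confounding by a power of $M$.

*(b)* We give explicit objective coefficients that attain the bound within the MIO model of Jo et al. (2021). They require no estimates of $\mu$ or $\nu$ and no knowledge of $\alpha$.

*(c)* We recover both conclusions of the asymptotic exactness results of Jo et al.: convergence of the optimal value, and eventual optimality of the selected tree. We also show that learning a good tree can be polynomially easier than estimating the optimal value.

Section 2 reviews the existing guarantees. Section 3 presents our formulation and results. The proofs are in the Electronic Companion.

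## 2. Existing Formulations and Their Guarantees

Jo et al. (2021) maximize one of three estimates of $Q$ over $\Pi_d$: inverse propensity weighting (IPW), the direct method (DM), or the doubly robust (DR) estimate
$$\frac1I\sum_{i=1}^I\left(\hat\nu_{\pi(X_i)}(X_i)+\frac{\mathbb 1[K_i=\pi(X_i)]}{\hat\mu(K_i,X_i)}\big(Y_i-\hat\nu_{K_i}(X_i)\big)\right).$$
IPW sets $\hat\nu=0$, and DM keeps only the first term. The estimates $\hat\mu$ and $\hat\nu$ come from an independent sample.

Their Propositions 1–3 fix the distribution and assume that the relevant estimates converge almost surely. They conclude that the optimal objective value tends to $v^\star$ and that every maximizer is eventually optimal.

The rate $I^{-1/2}$ of Zhou et al. (2023) requires the product of the mean squared errors of $\hat\mu$ and $\hat\nu$ to be $o(1/I)$. For unstructured functions on $M$ cells, each error is of order $M/I$, so the requirement is $M=o(\sqrt I)$. The following variant of Example 1 of Jo et al. illustrates what can happen when $M$ is much larger.

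**Example 1.** Let $X$ be uniform on $\{1,\dots,M\}$, and label each cell healthy or sick by an independent fair coin. Healthy cells have $(Y(0),Y(1))=(0.8,1)$ and are treated with probability $0.1$. Sick cells have $(Y(0),Y(1))=(0,0.2)$ and are treated with probability $0.9$. Treating everyone is optimal, so $\alpha=0$.

Fix $d$, and let both samples have size $I\to\infty$ with $I=o(M)$. Almost all datapoints are then alone in their cell. Suppose that $\hat\nu$ and $1/\hat\mu$ are bounded and use pooled values on unseen cells:
$$\hat\mu=\tfrac12,\qquad \hat\nu_0=\mathbb E[Y\mid K=0]=0.72,\qquad \hat\nu_1=\mathbb E[Y\mid K=1]=0.28.$$
By the uniform law of large numbers, all three objectives approach $0.72\,\mathbb P(\pi(X)=0)+0.28\,\mathbb P(\pi(X)=1)$. The selected tree treats almost nobody, and its regret tends to $0.2$. The formulation below has vanishing regret whenever $M=o(I^{3/2})$. $\blacksquare$

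## 3. Proposed Formulation

Our results are expressed through the quantities
$$H:=2^d\log(2F)+\log\frac1\delta,\qquad I_1:=\frac{M\min\{\alpha,\varepsilon\}}{\eta\varepsilon^2},$$
$$I_0:=\max\left\{\frac{\sqrt{MH}}{\eta\varepsilon},\ \min\left\{\frac{M^{3/4}H^{1/4}}{\eta^{1/2}\varepsilon},\ \frac{M^{2/3}H^{1/3}}{\eta^{2/3}\varepsilon^{4/3}}\right\}\right\},$$
and
$$\Psi:=\frac{H}{\eta\varepsilon^2}+I_0+\frac{I_1}{\log(e+I_1/I_0)}.\tag{1}$$

### 3.1. Within-Cell Comparisons

Given a target accuracy $\varepsilon$ and $I\ge I_0$ datapoints, set
$$n:=\frac I2,\qquad u:=\frac{I\varepsilon}{M},\qquad L:=1+\frac12\log\frac I{I_0}.$$
For integers $i\ge0$, define
$$c_i:=\frac{2(-4L)^i\,i!}{(2i+2)!},\qquad \beta(i):=\mathbb 1[L\eta u<1]\,\frac{2\min\{i,\lceil u\rceil\}}{\eta u},$$
and put $c_{-1}:=0$.

Draw a Poisson variable with mean $n$ and keep that many datapoints. If it exceeds $I$, keep none. In a given cell $x$, let $N_k$ count the retained datapoints with treatment $k$, let $\bar Y_k$ be their average outcome, and let $N:=\sum_kN_k$. For treatments $j\ne k$, define
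$$\begin{aligned}A_x(j,k):={}&N_j(1-c_{N_k})+N_k(1-c_{N_j})+(N-N_j-N_k)(1-c_{N_j})(1-c_{N_k})\\&+\beta(N_j)N_kc_{N_k-1}+\beta(N_k)N_jc_{N_j-1}.\end{aligned}\tag{2}$$
Since $c_0=1$, this weight vanishes unless both treatments were observed in the cell. We may therefore set
$$\xi_x(j,k):=A_x(j,k)(\bar Y_j-\bar Y_k),\qquad \hat\Delta(\pi,\pi'):=\sum_{x\in\mathcal X}\xi_x(\pi(x),\pi'(x)),$$
with $\xi_x(k,k):=0$. Note that $\hat\Delta(\pi,\pi')=-\hat\Delta(\pi',\pi)$.

The first line of (2) estimates $n\mathbb P(X=x)$, but underweights rare cells. The second line makes up the shortfall, at the cost of overweighting some cells. The two errors have different effects. Underweighting can hide the advantage of an optimal tree in any cell. Overweighting is harmful only where that tree prescribes an inferior treatment, and the total loss in those cells is at most $\alpha$.

### 3.2. MIO Formulation

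We select
$$\hat\pi\in\operatorname*{argmax}_{\pi\in\Pi_d}\ \min_{\pi'\in\Pi_d}\hat\Delta(\pi,\pi').\tag{3}$$
In the flow model of Jo et al., let $z_{xk}$ be the total flow of cell $x$ into the sink of treatment $k$. Let $\mathcal Z$ be the set of feasible $z$, each of which encodes a tree through $z_{xk}=\mathbb 1[\pi(x)=k]$.

For two treatments, $\hat\Delta(\pi,\pi')=\sum_x\xi_x(1,0)(\pi(x)-\pi'(x))$. Hence (3) is the single MIO problem
$$\max_{z\in\mathcal Z}\ \sum_{x\in\mathcal X}\xi_x(1,0)\,z_{x1}.$$
In general, (3) reads
$$\max_{z\in\mathcal Z,\ \vartheta\in\mathbb R}\Big\{\vartheta:\ \vartheta\le\sum_{x,k}\xi_x(k,\pi'(x))\,z_{xk}\ \ \forall\pi'\in\Pi_d\Big\}.$$
A violated constraint can be found by optimizing a linear objective over $\mathcal Z$.

### 3.3. Analysis

We first bound the regret of the formulation.

**Proposition 1.** *Let $M\ge\max\{|\mathcal X|,H\}$, $0<\varepsilon\le1/2$, $0<\delta\le1/10$ and $I\ge4\Psi$. For every distribution in $\mathcal P(\mathcal X,\eta,\alpha)$, with probability at least $1-\delta$, every solution of (3) satisfies $R(\hat\pi)\le C\varepsilon$.*

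*The constant $C$ is universal if $|\mathcal K|=2$. If $|\mathcal K|\ge3$, it depends only on $|\mathcal K|$ when $\alpha\ge\varepsilon$, and only on $\eta$ otherwise.*

In particular, if every suboptimal tree has regret above $C\varepsilon$, then with the same probability all solutions of (3) are exactly optimal. We next give a matching lower bound for the sample size needed to reach regret $\varepsilon$.

**Proposition 2.** *There are universal constants $c,\varepsilon_0>0$ such that $I^\star\ge c\Psi$ whenever*
$$0<\varepsilon\le\varepsilon_0,\quad 0<\delta\le\tfrac1{10},\quad 0\le\alpha\le1,\quad 0<\eta\le\tfrac1{2|\mathcal K|},\quad M\ge2^d\log_2(2F).\tag{4}$$

Some slack in the condition on $\eta$ is necessary, since $\eta=1/|\mathcal K|$ would determine the logging policy. The two propositions give our main result.

**Theorem 1.** *Under (4),*
$$I^\star\ \asymp\ \frac{H}{\eta\varepsilon^2}+I_0+\frac{I_1}{\log(e+I_1/I_0)}.$$
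*The lower constant is universal. The upper constant has the dependence stated in Proposition 1, and in particular is universal for two treatments.*

When $\alpha=0$, the third term vanishes. When $\alpha\ge\varepsilon$, the theorem reduces to
$$I^\star\asymp\frac{H}{\eta\varepsilon^2}+\frac{M}{\eta\varepsilon\log(e+M/H)}.\tag{5}$$
Indeed, for $M\ge H$ the ratio $I_1/I_0$ then lies between $(M/H)^{1/4}$ and $(M/H)^{1/2}$, and for $M<H$ the first term dominates. The logarithmic saving in (5) shrinks as the tree gets deeper or the required confidence increases.

For fixed $d,F,\eta$ and $\delta$, the theorem gives the following necessary and sufficient conditions.

| Price of interpretability | Regret $o(1)$ is attainable iff | Regret $O(I^{-1/2})$ is attainable iff |
|---|---|---|
| Fixed $\alpha>0$ | $M=o(I\log I)$ | $M=O(\sqrt I\log I)$ |
| $\alpha=0$ | $M=o(I^{3/2})$ | $M=O(I^{2/3})$ |

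The first row agrees with the thresholds for effect estimation. The second row exceeds them polynomially.

### 3.4. Extensions

**Estimating the Optimal Value.** Introduce an artificial treatment $\bot$ with outcome zero. Independently replace each datapoint by $(X_i,\bot,0)$ with probability $1/2$. Compute $\hat\Delta$ from these data with $\eta/2$ in place of $\eta$, and set
$$\hat v:=n^{-1}\max_{\pi\in\Pi_d}\hat\Delta(\pi,\bot).$$

**Proposition 3.** *Suppose the conditions of Proposition 1 hold, with $\Psi$ evaluated at $\alpha=1$ and $\eta/2$. Then $|\hat v-v^\star|\le C\varepsilon$ with probability at least $1-\delta$, where $C$ depends only on $|\mathcal K|$.*

A small price of interpretability does not remove the nearly linear cost of this task. For two treatments, fixed overlap and $M\lesssim I\log I$, Zeng et al. (2024, Theorem 2) show that estimating $\mathbb E[Y(1)]$ incurs worst-case mean squared error at least of order $(M/(I\log I))^2$. Replacing all control outcomes by zero gives $\alpha=0$ and $v^\star=\mathbb E[Y(1)]$. Consequently, when $\alpha=0$ and $I\log I\ll M\ll I^{3/2}$, regret can vanish uniformly although $v^\star$ has no uniformly consistent estimator.

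**Asymptotic Exactness.** Fix a distribution with conditional exchangeability and positive propensities. Take $\alpha=1$, $\delta=I^{-2}$, $\varepsilon=\eta=I^{-1/4}$ and $M=\max\{|\mathcal X|,H\}$. Then $\Psi=O(I^{3/4}\log I)$, so Propositions 1 and 3 apply for all large $I$. By the Borel–Cantelli lemma and the finiteness of $\Pi_d$, almost surely $\hat v\to v^\star$ and every solution of (3) is eventually optimal.

**Restricted Trees.** Propositions 1 and 3 hold, with the same proofs, for any fixed subclass of $\Pi_d$, such as trees with few leaves or trees that avoid protected features. The quantities $v^\star$ and $\alpha$ then refer to that subclass.

## 4. Summary

We determined the minimax sample complexity of learning a prescriptive tree from observational data with discrete covariates, and attained it with an explicit MIO formulation. Its dependence on the number of cells ranges from $M^{2/3}$ to $M/\log M$ according to the price of interpretability.

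The bounds are worst-case over covariate sets, and the constants are not optimized. For three or more treatments, we have not determined the sharp dependence on $|\mathcal K|$, nor that on $\eta$ when $\alpha<\varepsilon$. We have not evaluated the formulation numerically.

# Electronic Companion

Unnumbered constants $c,C>0$ may change from line to line. In EC.1 and EC.2 they depend at most on $|\mathcal K|$ unless stated otherwise. In EC.3 they are universal. We write $\mathrm{poi}(i;t):=e^{-t}t^i/i!$. Note that $e^{-H}\le\delta/4$ and $e^{-2H}\le\delta/10$.

## EC.1. Preliminaries

Define
$$S(I):=\frac{\eta I\varepsilon\min\{1,I\varepsilon/M\}}{\sqrt{H\min\{M,I\}}}.$$

**Lemma 1.** *If $I\le I_0$, then $S(I)\le I/I_0$. If $I\ge I_0$, then $I/I_0\le S(I)\le(I/I_0)^2$. If $M\ge H$, then $H/\varepsilon\le I_0\le M/(\eta\varepsilon)$.*

*Proof.* On the ranges $I\le M$, $M\le I\le M/\varepsilon$ and $I\ge M/\varepsilon$, the function $S$ equals, respectively,
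$$S_1=\frac{\eta\varepsilon^2I^{3/2}}{M\sqrt H},\qquad S_2=\frac{\eta\varepsilon^2I^2}{M^{3/2}\sqrt H},\qquad S_3=\frac{\eta\varepsilon I}{\sqrt{MH}}.$$
Comparing these gives $S=\min\{S_3,\max\{S_1,S_2\}\}$, so $S(I_0)=1$. The first two claims follow because $S$ is continuous and each exponent of $I$ lies in $[1,2]$. The last follows from the definition of $I_0$. $\square$

**Lemma 2.** *We have $\log|\Pi_d|\le CH\log(e+M/H)$. For every probability measure $w$ on $\mathcal X$ and $s\in(0,1]$, the class $\Pi_d$ has an $s$-cover in the distance $w(\pi\ne\pi')$ of log-cardinality at most $CH\log(e/s)$.*

*Proof.* We count the labelings of $m$ points. By allowing trivial splits, we may take the tree to be perfect. A node holding $m'$ points can split them in at most $F(m'+1)$ ways. By the arithmetic–geometric mean inequality, level $l$ therefore offers at most $(F(1+m/2^l))^{2^l}$ choices.

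Now use $1+m/2^l\le2^{d-l}(1+m/2^d)$ and $\sum_{l<d}2^l(d-l)\le2^{d+1}$. Including the leaf labels, the logarithm of the number of labelings is at most
$$2^d\log(4F|\mathcal K|)+2^d\log(1+m/2^d)\le CH\log(e+m/H).$$
The last step uses $2^d\le2H$ and the monotonicity of $z\mapsto z\log(1+m/z)$. This proves the first claim.

For the second, take a maximal family of $P\ge2$ trees with pairwise distances above $s$. By a union bound, $\lceil2\log P/s\rceil$ independent draws from $w$ separate all pairs with positive probability. Thus $y:=(\log P)/H$ satisfies $y\le C\log(e+4y/s)$, which implies $y\le C\log(e/s)$. A maximal packing is a cover. $\square$

## EC.2. Proofs of the Upper Bounds

Assume the conditions of Proposition 1. Extend the data to an infinite i.i.d. sequence and analyze the untruncated Poisson sample. Since $I\ge8H$, it differs from the retained sample with probability at most
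$$(e/4)^{I/2}\le e^{-H}\le\delta/4.\tag{EC.1}$$

In this sample, the cells are independent. In cell $x$, the counts $N_k$ are independent Poisson variables with means $t_k:=\lambda_x\mu(k,x)\ge\eta\lambda_x$, where $\lambda_x:=n\mathbb P(X=x)$. Given the counts, the outcomes are independent with means $\nu_k(x)$. We ignore cells of probability zero, and omit $x$ when it is fixed.

**Lemma 3.** *Let $r(t):=e^{-t}\sin^2(\sqrt{Lt})/(Lt)$. If $J$ is Poisson with mean $t>0$, then*
$$\mathbb E c_J=r(t),\qquad \mathbb E[Jc_{J-1}]=t\,r(t).$$
*Moreover, $0\le r(t)\le\min\{1,1/(Lt)\}$, and $(i+1)|c_i|\le e^L$ for all $i\ge0$.*

*Proof.* The cosine series gives
$$\sum_{i\ge0}\frac{2(-4Lt)^i}{(2i+2)!}=\frac{1-\cos(2\sqrt{Lt})}{2Lt}=\frac{\sin^2\sqrt{Lt}}{Lt}.$$
This proves the first identity. The second follows from $i\,\mathrm{poi}(i;t)=t\,\mathrm{poi}(i-1;t)$. The bounds on $r$ follow from $|\sin z|\le\min\{1,|z|\}$.

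Finally, $\binom{2i}{i}\ge4^i/(2i+1)$ gives $(2i+2)!\ge2(i+1)4^i(i!)^2$. Hence $(i+1)|c_i|\le L^i/i!\le e^L$. $\square$

Set $\Lambda:=2\cdot\mathbb 1[L\eta u<1]/(L\eta u)$. Set $u':=u$ if $|\mathcal K|=2$ or $L\eta u\ge1$, and $u':=u/\eta$ otherwise.

**Lemma 4.** *For $j\ne k$, the mean $a:=\mathbb EA(j,k)$ satisfies*
$$\lambda-2u'\le a\le(1+\Lambda)\lambda,\qquad \mathbb E\xi(j,k)=a(\nu_j-\nu_k).$$

*Proof.* The identity follows by conditioning on the counts. By Lemma 3, the first line of (2) has mean
$$a^0=t_j(1-r(t_k))+t_k(1-r(t_j))+(\lambda-t_j-t_k)(1-r(t_j))(1-r(t_k)).$$
Consequently,
$$0\le\lambda-a^0\le(\lambda-t_k)r(t_k)+(\lambda-t_j)r(t_j).$$
If $L\eta u\ge1$, then $a=a^0$, and each term on the right is at most $1/(L\eta)\le u$. This settles that case.

Suppose $L\eta u<1$, and put $\bar\beta_j:=\mathbb E\beta(N_j)$. Then
$$a=a^0+\bar\beta_jt_kr(t_k)+\bar\beta_kt_jr(t_j).$$
The upper bound follows from $\bar\beta_j\le2t_j/(\eta u)$ and $t\,r(t)\le1/L$. For the lower bound, by symmetry and $0\le r\le1$, it suffices to show that
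$$\lambda-t_k-\bar\beta_jt_k\le u'.\tag{EC.2}$$

If $t_j<u$, then $\lambda-t_k=t_j<u$ for two treatments, and $\lambda<u/\eta$ in general. So (EC.2) holds.

If $t_j\ge u$, write $N_j$ as a sum of $m:=\lceil u\rceil$ independent Poisson variables of equal mean. The number of nonzero summands is at most $\min\{N_j,m\}$. Therefore
$$\mathbb E\min\{N_j,m\}\ge m(1-e^{-u/m})\ge u/2.$$
Thus $\bar\beta_jt_k\ge t_k/\eta\ge\lambda$, and (EC.2) holds again. $\square$

To control fluctuations, define
$$B:=\frac{e^{2L}}{\eta\min\{1,u\}},\qquad \sigma_x^2:=\frac{\lambda_x}\eta+B^2\min\{1,\lambda_x\}.$$

**Lemma 5.** *For all $x,j,k$ and $|\zeta|\le c/B$,*
$$\log\mathbb E\exp\big(\zeta(\xi_x(j,k)-\mathbb E\xi_x(j,k))\big)\le C\zeta^2\sigma_x^2.$$

*Proof.* Assume $j\ne k$, and let $\Gamma:=\max\{0,\eta N/4-N_j,\eta N/4-N_k\}$. For $i\in\{j,k\}$,
$$\log\mathbb Ee^{\eta N/4-N_i}=(\lambda-t_i)(e^{\eta/4}-1)+t_i(e^{\eta/4-1}-1)\le\frac{\eta\lambda-t_i}2\le0.$$
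Hence $\mathbb Ee^\Gamma\le3$. If $\lambda\le1$, then $\Gamma\le N$ also gives $\mathbb E[e^\Gamma\mathbb 1[N>0]]\le e^{(e-1)\lambda}-e^{-\lambda}\le6\lambda$. In all cases,
$$\mathbb E\big[e^\Gamma\mathbb 1[N>0]\big]\le6\min\{1,\lambda\}.\tag{EC.3}$$

Since $N\le4(N_i+\Gamma)/\eta$, Lemma 3 gives $N|c_{N_i}|\le4e^L(1+\Gamma)/\eta$. Also, $|N_ic_{N_i-1}|\le e^L$ and $\beta\le4/(\eta\min\{1,u\})$. Expanding (2), we obtain
$$|A-N|\le20B(1+\Gamma)\mathbb 1[N>0].$$

Put $\bar Y_i:=\nu_i$ when $N_i=0$, which does not change $\xi$. Let $e_i:=\bar Y_i-\nu_i$ and $w_i:=\min\{N,4N_i/\eta\}$, so that $0\le N-w_i\le4\Gamma/\eta$. Then
$$\xi=N(\nu_j-\nu_k)+w_je_j-w_ke_k+G,$$
where
$$G:=(A-N)(\bar Y_j-\bar Y_k)+(N-w_j)e_j-(N-w_k)e_k.$$
In particular, $|G|\le28B(1+\Gamma)\mathbb 1[N>0]$. We bound the centered log-moment generating function of each of the four terms.

For the Poisson term $N(\nu_j-\nu_k)$, it is at most $\zeta^2\lambda$ when $|\zeta|\le1$.

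The term $w_ie_i$ is centered given the counts, and $w_i^2\le4NN_i/\eta$. By Hoeffding's lemma, for $\zeta^2\le\eta$,
$$\mathbb Ee^{\zeta w_ie_i}\le\mathbb Ee^{\zeta^2N/(2\eta)}\le e^{\zeta^2\lambda/\eta}.$$

For $|\zeta|\le1/(56B)$, inequality (EC.3) gives
$$\log\mathbb Ee^{\zeta(G-\mathbb EG)}\le\mathbb E[e^{\zeta G}-1-\zeta G]\le\zeta^2\mathbb E[G^2e^{|\zeta G|}]\le C\zeta^2B^2\min\{1,\lambda\}.$$

Since $B\ge1/\eta$, Hölder's inequality with four factors completes the proof. $\square$

**Lemma 6.** *For each fixed $\pi^\circ\in\Pi_d$, with probability at least $1-\delta/4$,*
$$\max_{\pi\in\Pi_d}\big|\hat\Delta(\pi^\circ,\pi)-\mathbb E\hat\Delta(\pi^\circ,\pi)\big|\le CI\varepsilon.$$

*Proof.* We use Theorem 3.5 of Dirksen (2015), combined with the standard entropy bound on the $\gamma$-functionals. Suppose that a process $Z$ on a finite set with metrics $\rho_1,\rho_2$ satisfies, for $\pi\ne\pi'$ and $z\ge0$,
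$$\mathbb P\big(|Z(\pi)-Z(\pi')|\ge\sqrt z\,\rho_2(\pi,\pi')+z\rho_1(\pi,\pi')\big)\le2e^{-z}.$$
Let $\mathcal N_i(s)$ and $D_i$ denote the covering numbers and diameter for $\rho_i$. Then, for $z\ge1$, with probability at least $1-e^{-z}$,
$$\max_\pi|Z(\pi)-Z(\pi^\circ)|\le C\left(\int_0^\infty\Big(\sqrt{\log\mathcal N_2(s)}+\log\mathcal N_1(s)\Big)ds+\sqrt z\,D_2+zD_1\right).$$

Take $Z(\pi):=\hat\Delta(\pi^\circ,\pi)-\mathbb E\hat\Delta(\pi^\circ,\pi)$, so that $Z(\pi^\circ)=0$. Apply Lemma 5 and the Cauchy–Schwarz inequality in each cell where $\pi$ and $\pi'$ differ. Independence across cells and Chernoff's bound then give the increment condition with
$$\rho_2(\pi,\pi')^2=C\sum_{x:\pi(x)\ne\pi'(x)}\sigma_x^2,\qquad \rho_1(\pi,\pi')=CB\,\mathbb 1[\pi\ne\pi'].$$

Let $M':=\min\{M,I\}\ge H$ and $\sigma^2:=\sum_x\sigma_x^2\le I/\eta+B^2M'$. Apply Lemma 2 with $w(x)=\sigma_x^2/\sigma^2$, and take $z=H$. With probability at least $1-\delta/4$,
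$$\max_\pi|Z(\pi)|\le C\Big(\sqrt{HI/\eta}+B\sqrt{HM'}+BH\log(e+M/H)\Big).$$

The first term in parentheses is at most $I\varepsilon$, because $I\ge H/(\eta\varepsilon^2)$. The second equals $e^{2L}I\varepsilon/S(I)$, which is at most $e^2I\varepsilon$ by Lemma 1.

For the third, we claim that $M/H\le(M'/H)^{3/2}$. This is clear if $M\le I$, and follows from $S_1(I)\ge1$ if $M>I$. Hence $H\log(e+M/H)\le C\sqrt{HM'}$, and the third term is at most a constant times the second. $\square$

**Proof of Proposition 1.** We first check that $IL\ge I_1$. This is clear if $z:=I_1/I_0\le1$. If $z>1$, then $I/I_0\ge4z/\log(e+z)\ge\sqrt z$. Thus $L\ge\frac14\log(e+z)$, and the claim follows from $I\ge4\Psi$.

Equivalently, $L\eta u\ge\min\{1,\alpha/\varepsilon\}$. It follows that $\Lambda\alpha\le2\varepsilon$, and that $u'=u$ whenever $\alpha\ge\varepsilon$.

Fix an optimal tree $\pi^\star$. For $\pi\in\Pi_d$, put $\tau_x:=\nu_{\pi^\star(x)}(x)-\nu_{\pi(x)}(x)$. Then
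$$\sum_x\lambda_x\tau_x=nR(\pi),\qquad \sum_{x:\tau_x<0}\lambda_x|\tau_x|\le n\alpha.$$
Use the lower bound of Lemma 4 where $\tau_x>0$, and its upper bound where $\tau_x<0$. This gives
$$\mathbb E\hat\Delta(\pi^\star,\pi)\ge nR(\pi)-2Mu'-\Lambda n\alpha.$$
Recall that $Mu=I\varepsilon$. On the event of Lemma 6, we therefore have
$$\hat\Delta(\pi^\star,\pi)\ge nR(\pi)-C'I\varepsilon\qquad\text{for all }\pi\in\Pi_d.$$
Here $C'$ has the dependence claimed in the proposition, since $|\mathcal K|\le1/\eta$.

Any solution $\hat\pi$ of (3) now satisfies
$$C'I\varepsilon-nR(\hat\pi)\ge\hat\Delta(\hat\pi,\pi^\star)\ge\min_{\pi'}\hat\Delta(\hat\pi,\pi')\ge\min_{\pi'}\hat\Delta(\pi^\star,\pi')\ge-C'I\varepsilon.$$
Hence $R(\hat\pi)\le4C'\varepsilon$. Including (EC.1), the failure probability is at most $\delta/2$. $\square$

**Proof of Proposition 3.** The modified data have overlap $\eta/2$. Since $\alpha=1$, the preceding proof gives $L(\eta/2)u\ge1$. Lemma 4 then yields
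$$|\mathbb E\hat\Delta(\pi,\bot)-nQ(\pi)|\le2Mu=2I\varepsilon$$
for every tree $\pi$ using the original treatments. Apply Lemma 6 to the enlarged treatment set with $\pi^\circ\equiv\bot$, and use (EC.1). $\square$

## EC.3. Proof of the Lower Bound

It suffices to consider two treatments, $\eta\le1/4$, and distributions with $\mu(0,x)\ge1/2$. Indeed, treatment $0$ can be split at random into $|\mathcal K|-1$ identical treatments, each with propensity at least $\eta$. Merging them in the learned tree preserves its value.

Call $I$ *sufficient* if some rule using $I$ datapoints has regret at most $\varepsilon$, with probability at least $1-\delta$, under every such distribution in $\mathcal P(\mathcal X,\eta,\alpha)$. Here $\mathcal X$ is the set constructed next. Any integer larger than a sufficient one is sufficient.

### EC.3.1. The Covariate Set and the First Term

Let $h:=\lfloor\log_2(2F)\rfloor$, $V:=2^{d-1}h$ and $m:=\lfloor(M-1)/V\rfloor$. By (4),
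$$Vm\ge M-V\ge M/2,\qquad V+\log(1/\delta)\ge H/4.$$
Form $2^{d-1}$ groups, each made of $h$ blocks of $m$ cells, and add one spare cell.

The first feature numbers the cells consecutively, group by group. For each nonempty $J\subseteq\{1,\dots,h-1\}$, another feature indicates whether the index of a cell's block within its group belongs to $J$. This uses $2^{h-1}\le F$ features. Set the others to zero.

A tree can separate the groups in $d-1$ levels using the first feature. One further split realizes any binary labeling of the blocks in a group. Thus, for each $\omega\in\{\pm1\}^V$, some $\pi_\omega\in\Pi_d$ assigns treatment $(1+\omega_\ell)/2$ throughout block $\ell$, for all $\ell$.

We write $\mathrm{Ham}$ for Hamming distance. The testing inequalities used below are in Tsybakov (2009, Chapter 2).

**Lemma 7.** *Suppose that $\mathrm{KL}(P_\omega\|P_{\omega'})\le H\,\mathrm{Ham}(\omega,\omega')/(512V)$ for all $\omega,\omega'$. Then, for every estimator $\hat\omega$, some $\omega$ satisfies*
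$$P_\omega\big(\mathrm{Ham}(\hat\omega,\omega)\ge V/4\big)>2\delta.$$

*Proof.* If $V\ge\log(1/\delta)$, then $H\le8V$. By Pinsker's inequality, neighboring laws are within total variation $1/8$. Assouad's lemma gives an $\omega$ with expected Hamming error at least $7V/16$. The probability in question is then at least $1/4>2\delta$.

Otherwise, the laws for the two constant sign vectors have divergence at most $\frac1{64}\log(1/\delta)$. By the Bretagnolle–Huber inequality, the probability is at least $\delta^{1/64}/4>2\delta$ for one of them. $\square$

Give mass $1/V$ to one cell in each block. In the cell of block $\ell$, let $\mu(1,x)=\eta$ and $Y(0)=1/2$, and let $Y(1)$ be Bernoulli with mean $1/2+5\varepsilon\omega_\ell$. The price of interpretability is zero.

The laws of the data have divergence at most $C\eta I\varepsilon^2\,\mathrm{Ham}(\omega,\omega')/V$. A tree that errs on $V/4$ of these cells has regret above $\varepsilon$. By Lemma 7, every sufficient $I$ satisfies
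$$I\ge\frac{cH}{\eta\varepsilon^2}.\tag{EC.4}$$

### EC.3.2. A Signed Measure

For the rest of EC.3, put $C_0:=20000$, assume $C_0\varepsilon\le1$, and redefine
$$u:=\frac{C_0I\varepsilon}M,\qquad b:=2\eta u\le\frac u2.$$
Let $T\ge1$ be an integer. We use a signed measure $\kappa$ consisting of mass $+1$ at $b$, mass $-1$ at $2b$, and a further part $\kappa_1$. There are two cases.

*Case A: $T=1$ and $b\le1/2$.* Take $\kappa_1=0$.

*Case B: $Tb<1/3200$.* Put $t_*:=1/(1600T)>2b$. Take $\kappa_1$ supported on $[t_*,T]$, with total variation at most $1600Tb$, such that $\kappa$ annihilates all polynomials of degree at most $20T$.

To see that $\kappa_1$ exists in Case B, let $P$ be such a polynomial with $|P|\le1$ on $[t_*,T]$. Write $\|\cdot\|$ for the supremum norm on $[0,T]$. Markov's polynomial inequality gives $\|P'\|\le800T\|P\|$. Hence $\|P\|\le1+\|P\|/2$, and so $|P(2b)-P(b)|\le1600Tb$. The Hahn–Banach and Riesz theorems represent the functional $P\mapsto P(2b)-P(b)$ by a measure $\kappa_1$ as required.

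In both cases, $\kappa$ is supported on $[b,T]$, has total mass zero, and has total variation at most $3$. Define
$$q_t(i,j):=\mathrm{poi}(i;u+t)\,\mathrm{poi}(j;t),\qquad \bar q(i,j):=\mathrm{poi}(i;u+4T)\,\mathrm{poi}(j;T),$$
$$f_1(t):=\frac bt,\qquad f_0(t):=\begin{cases}1/2,&u\ge T,\\[2pt] \dfrac{u+2b}{2(u+t)},&u<T,\end{cases}\qquad f:=\max\{f_0,f_1\}.$$
Using $b\le u/2$, we have on $[b,T]$
$$f\le1,\qquad (u+2t)f(t)\le2u.\tag{EC.5}$$
At the two atoms,
$$f_1(b)=1,\qquad f_0(b)\le\tfrac23,\qquad f_0(2b)=f_1(2b)=\tfrac12.\tag{EC.6}$$

**Lemma 8.** *Let $s_k(i,j):=\int q_t(i,j)f_k(t)\,\kappa(dt)$. In both cases,*
$$\sum_{i\ge1,\,j\ge0}\frac{s_0(i,j)^2}{\bar q(i,j)}+\sum_{i\ge0,\,j\ge1}\frac{s_1(i,j)^2}{\bar q(i,j)}\le CT^3e^{-7T}b^2\min\{1,u\}^2.$$

*Proof.* Put $s(i,j):=\int q_t(i,j)\,\kappa(dt)$ and $\Xi:=\sum_{i,j}s(i,j)^2/\bar q(i,j)$. We use the identity
$$\sum_i\frac{\mathrm{poi}(i;y)\,\mathrm{poi}(i;y')}{\mathrm{poi}(i;z)}=\exp\frac{(y-z)(y'-z)}z.$$
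Applying it in both coordinates and expanding the exponentials gives
$$\Xi=\sum_{k,l\ge0}\frac{\left(\int(t-4T)^k(t-T)^l\,\kappa(dt)\right)^2}{k!\,l!\,(u+4T)^kT^l}.$$

On $[0,T]$, the integrand is bounded by $(4T)^kT^l$, and its derivative by $(k+l)(4T)^kT^l$. For $k+l\ge1$, the integral is therefore at most $C(k+l)Tb(4T)^kT^l$ in absolute value. It vanishes for $k+l=0$, and in Case B for all $k+l\le20T$. By the binomial theorem,
$$\Xi\le CT^2b^2\sum_p\frac{p^2(5T)^p}{p!},$$
where the sum is over $p\ge1$ in Case A and over $p>20T$ in Case B. In Case A the sum is a constant. In Case B, $(5T)^p/p!\le(e/4)^p$ and $20\log(4/e)>7$. Thus $\Xi\le CT^2b^2e^{-7T}$ in both cases.

For $j\ge1$, we have $s_1(i,j)=(b/j)s(i,j-1)$ and $\bar q(i,j)=(T/j)\bar q(i,j-1)$. The second sum in the lemma is thus at most $b^2\Xi/T\le\min\{1,u\}^2\Xi$.

If $u\ge T$, the first sum is at most $\Xi/4$, and $\min\{1,u\}=1$. If $u<T$, then for $i\ge1$,
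$$s_0(i,j)=\frac{u+2b}{2i}\,s(i-1,j),\qquad \bar q(i,j)=\frac{u+4T}i\,\bar q(i-1,j).$$
The first sum is then at most $u^2\Xi/T\le T\min\{1,u\}^2\Xi$. $\square$

### EC.3.3. The Random Instances

Fix $\omega$, and let $g:=\min\{M,I\}/(8MT)\le1/8$. We assign each cell an intensity for each treatment. A cell with parameter $t$ has intensity $u+t$ for treatment $0$ and intensity $t$ for treatment $1$. Independently, each cell of block $\ell$ takes one of three forms.

- **Active.** With sub-probability law $\frac14f(t)|\kappa|(dt)$, the cell is active with parameter $t$. Put
$$\gamma_k:=\omega_\ell\,\frac{d\kappa}{d|\kappa|}(t)\,\frac{f_k(t)}{f(t)}\in[-1,1].$$
Draw one variable $U$ uniformly from $[-1,1]$, and let $y_k=1$ if $U\le\gamma_k$ and $y_k=-1$ otherwise. Everyone in the cell has $Y(k)=1/2+y_k/4$.

- **Masking.** With probability $g$, the cell has parameter $4T$. Draw a fair sign $y_0$. Everyone in the cell has $Y(0)=1/2+y_0/4$. Each individual's $Y(1)$ equals $1/4$, $3/4$ or $(1+y_0)/2$, with probabilities $1/4$, $1/4$ and $1/2$. Thus $\nu_0=\nu_1$ in this cell.

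- **Empty.** Otherwise, both intensities are zero.

The spare cell has intensity $I$ and outcome zero for each treatment. Let $\lambda_{\rm tot}\ge2I$ be the total intensity. Dividing by $\lambda_{\rm tot}$ gives a distribution, in which treatments are drawn independently of potential outcomes given the cell. It satisfies
$$\mu(0,x)\ge\tfrac12,\qquad \mu(1,x)\ge\frac b{u+2b}=\frac{2\eta}{1+4\eta}\ge\eta.$$

Let $W$ be the total intensity of the active cells with $t>2b$. By (EC.6), $\pi_\omega$ prescribes a best treatment in every other cell. The price of interpretability is therefore at most $W/\lambda_{\rm tot}$.

We will use Chernoff's bound in the following form. If $\Sigma$ is a sum of independent variables in $[0,u+8T]$, then
$$\mathbb P\big(\Sigma>2\mathbb E\Sigma+2H(u+8T)\big)\le e^{-2H}\le\delta/10.\tag{EC.7}$$

**Lemma 9.** *There are universal constants $C_1\ge2$ and $c_1>0$ with the following property. Suppose that Case A or B holds, that*
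$$M\ge C_1H,\qquad I\ge16HT,\qquad e^{-3T}S(I)^2\le c_1,$$
*and that $\mathbb P(W>I\min\{\alpha,\varepsilon\})\le\delta/10$. Then $I$ is not sufficient.*

*Proof.* **Step 1: The data reveal little about $\omega$.** Draw the instance, and then draw independent Poisson numbers of datapoints with the given intensities. Let $P_\omega$ be the resulting law. It is a product over cells. The observation in a cell of block $\ell$ consists of two lists of outcomes, and has law $P_+$ or $P_-$ according to $\omega_\ell$.

In an active cell with parameter $t$, the probability of $(y_0,y_1)$ is
$$\tfrac14\big(1+y_0\gamma_0+y_1\gamma_1+y_0y_1(1-|\gamma_0-\gamma_1|)\big).$$
Only the two linear terms depend on $\omega_\ell$.

The laws $P_+$ and $P_-$ can differ only at observations $o$ in which each list is empty or constant, with value in $\{1/4,3/4\}$. There are at most four such observations for each pair of lengths $(i,j)$. Each satisfies
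$$|P_+(o)-P_-(o)|\le\mathbb 1[i\ge1]\,|s_0(i,j)|+\mathbb 1[j\ge1]\,|s_1(i,j)|.$$
The masking form ensures that
$$P_\pm(o)\ge\frac g2\,\mathrm{poi}(i;u+4T)\,\mathrm{poi}(j;4T)\,4^{-j}=\frac g2e^{-3T}\bar q(i,j).$$

Now use $\mathrm{KL}\le\chi^2$ and Lemma 8 to obtain
$$M\cdot\mathrm{KL}(P_\pm\|P_\mp)\le CT^4e^{-4T}\frac{(Mb\min\{1,u\})^2}{\min\{M,I\}}\le Ce^{-3T}HS(I)^2.$$
Each block has at most $M/V$ cells. For small enough $c_1$, the hypothesis of Lemma 7 holds.

**Step 2: A good tree reveals $\omega$.** By (EC.5) and $Mu\le I$,
$$\mathbb E[\lambda_{\rm tot}-2I]\le M\big(\tfrac32u+g(u+8T)\big)\le3I.$$
Also, $H(u+8T)\le I$. By (EC.7), $\lambda_{\rm tot}\le10I$ except with probability $\delta/10$.

Call a cell *good* if it is active with $t=b$ and $y_0\ne y_1$. By (EC.6), block cells are independently good with probability at least $\frac14\cdot\frac16=\frac1{24}$. A good cell has intensity at least $u$, and in it the treatment of $\pi_\omega$ is better by $1/2$.

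Fix a tree that differs from $\pi_\omega$ on at least $M/16$ block cells. By Chernoff's bound, at least $M/768$ of these cells are good, except with probability $e^{-M/3072}$. By Lemma 2, if $C_1$ is large enough, this holds for all such trees simultaneously, except with probability $e^{-2H}\le\delta/10$.

Suppose that these two events hold, and also that $W\le I\min\{\alpha,\varepsilon\}$. The instance then belongs to $\mathcal P(\mathcal X,\eta,\alpha)$. Every tree that differs from $\pi_\omega$ on at least $M/16$ block cells satisfies
$$R(\pi)\ge Q(\pi_\omega)-Q(\pi)\ge\frac{Mu/1536-W}{\lambda_{\rm tot}}\ge\frac{12I\varepsilon}{10I}>\varepsilon.\tag{EC.8}$$

**Step 3: Contradiction.** Suppose that $I$ is sufficient. The Poisson sample has fewer than $I$ points with probability at most $e^{-I/4}\le\delta/10$. Otherwise, order it at random and give the first $I$ points to the learning rule. Given the instance, these points are i.i.d. from it.

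Define $\hat\omega_\ell$ by the majority treatment of the returned tree on block $\ell$. If $\mathrm{Ham}(\hat\omega,\omega)\ge V/4$, that tree differs from $\pi_\omega$ on at least $Vm/8\ge M/16$ block cells. By (EC.8), this has probability at most $\delta+4\delta/10<2\delta$, for every $\omega$. This contradicts Lemma 7. $\square$

### EC.3.4. Completing the Proof

**Proof of Proposition 2.** Let $I$ be sufficient. If $M<C_1H$, then $I_0+I_1\le CH/(\eta\varepsilon)$, and (EC.4) proves the result. Assume therefore that $M\ge C_1H$. For small enough $\varepsilon_0$, (EC.4) also gives $I\ge16H$.

*The term $I_0$.* If $b>1/2$, then $I\ge M/(4C_0\eta\varepsilon)\ge cI_0$ by Lemma 1. Otherwise use Case A, in which $W=0$. Lemma 9 forces $S(I)\ge c$, and Lemma 1 again gives $I\ge cI_0$.

*The term involving $I_1$.* We may assume $\alpha>0$. Replace $I$ by $\max\{I,\lceil I_0\rceil\}$, and update $u$ and $b$. The new value is sufficient and is larger by at most a constant factor. Choose
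$$T:=\lceil C_2+2\log(I/I_0)\rceil,$$
where $C_2\ge1$ satisfies $e^{-3C_2}\le c_1$. Lemma 1 gives $e^{-3T}S(I)^2\le c_1$. It also gives
$$T\le(C_2+3)I/I_0\le(C_2+3)\varepsilon I/H,$$
so $I\ge16HT$ for small enough $\varepsilon_0$.

Suppose that $Tb\le c_2\min\{1,\alpha/\varepsilon\}$, where $c_2:=1/(2000C_0)$. Then Case B applies, and (EC.5) gives $\mathbb EW\le800MuTb$. Moreover,
$$Mb\min\{1,u\}\ge S(I)\sqrt{H\min\{M,I\}}\ge H,$$
and therefore
$$H(u+8T)\le9HT\max\{1,u\}\le9MuTb.$$
By (EC.7), except with probability $\delta/10$,
$$W\le1618\,MuTb=1618\,C_0I\varepsilon\,Tb\le I\min\{\alpha,\varepsilon\}.$$
Lemma 9 now contradicts the sufficiency of $I$.

Hence $Tb>c_2\min\{1,\alpha/\varepsilon\}$, which means that $IT\ge cI_1$. If $I\ge I_1$, the desired bound is immediate. Otherwise $T\le C\log(e+I_1/I_0)$, so
$$I\ge\frac{cI_1}{\log(e+I_1/I_0)}.$$
Combining this with $I\ge cI_0$ and (EC.4) gives $I\ge c\Psi$. $\square$

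## EC.4. Proof of Theorem 1

The lower bound is Proposition 2. For the upper bound, let $C\ge1$ be the constant of Proposition 1. Apply that proposition with $\varepsilon/C$ in place of $\varepsilon$ and $\max\{M,H\}$ in place of $M$.

The first replacement multiplies each of $H/(\eta\varepsilon^2)$, $I_0$ and $I_1$ by a factor in $[1,C^2]$, so it changes $\Psi$ by a bounded factor. The second matters only if $M<H$, in which case the resulting $I_0$ and $I_1$ are bounded by the first term of (1). Thus a constant multiple of $\Psi$ datapoints suffices. $\square$
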